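\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\noindent{\bf #1:}}{\hfill$\Box$\medskip}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ent}{\mathrm{ent}}

\begin{document}

\title{The Communication Cost of Distilling a Bell Pair -- Nearly Tight Bounds for Weak Depolarizing Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local operations cannot improve a depolarized Bell pair that is still entangled, however many copies are available. Classical communication can, and we ask how much of it is needed. Suppose that two parties share unlimited Bell pairs, each depolarized with probability $p$, and want one pair with infidelity $\epsilon$. For $p$ below an absolute constant we give a protocol with one message of $O(\sqrt p\,\log(1/\epsilon)+\log\log(1/\epsilon))$ bits, whereas sending the syndrome of a stabilizer code takes order $\log(1/\epsilon)/\log(1/p)$ bits. For $p\le 1/2$ we show that every two-way protocol needs $\Omega(\sqrt{p/\log(1/p)}\,\log(1/\epsilon))-2$ bits. For small $p$ and $\epsilon\to0$ this determines the cost up to a factor $O(\sqrt{\log(1/p)})$. The protocol rests on new subsystem codes that fill a constant fraction of the Hilbert space. With noiseless encoding and decoding, they protect a qubit with error $\exp(-\Omega(1/\sqrt p))$ using a constant number of pure ancillas, all other ancillas being maximally mixed.
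\end{abstract}

\section{Distillation with limited communication}

Let Alice and Bob hold as many copies as they wish of the state
$$\rho^{(p)}=(1-p)\,\ket\psi\bra\psi+p\,\frac I4,\qquad \ket\psi=\frac1{\sqrt2}(\ket{00}+\ket{11}).$$
They want to produce one two-qubit state $\sigma$ whose \emph{error} $1-\bra\psi\sigma\ket\psi$ is small. Keeping the first copy gives error $3p/4$. Since copies are free, additive measures of entanglement put no limit on how much better they can do.

Beigi's \emph{maximal entanglement} was designed for such problems~\cite{Beigi14}. It is defined by $\mu_\ent(\rho)=\inf\max_i\mu(\omega_i)$, where the infimum runs over convex decompositions of $\rho$ into states $\omega_i$, and $\mu$ is the quantum maximal correlation of~\cite{Beigi12}. It does not grow under tensor powers or local operations.

As an example, let us see what it says when there is no communication and $p<2/3$. By \cite[Theorems 6 and 8]{Beigi14}, the number $\lambda=\mu_\ent(\rho^{(p)})$ is positive, and is the least maximal correlation of a two-qubit state with error at most $3p/4$. Suppose that local operations on copies of $\rho^{(p)}$ achieve error $3p/4-s$ with $s>0$. The output has $\mu_\ent\le\lambda$. So for each $\delta>0$ it has a component $\omega$ with $\mu(\omega)\le\lambda+\delta$ and error at most $3p/4-s$. The state $(1-s)\omega+s\,\omega_A\otimes\omega_B$ has error at most $3p/4$ and maximal correlation $(1-s)\mu(\omega)$. This gives $\lambda\le(1-s)\lambda$, a contradiction. Hence keeping the first copy is optimal.

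Classical communication changes the picture, since it makes arbitrarily small errors possible. This is why maximal entanglement is not monotone under communication \cite[Theorem 7]{Beigi14}. Communication is thus the resource that limits distillation from unlimited copies, and we would like to know how much of it a given error costs. Define $C(p,\epsilon)$ as the least $c$ for which some protocol on copies of $\rho^{(p)}$ reaches error at most $\epsilon$ while exchanging at most $c$ classical bits in total. The number of copies, the number of rounds, the local operations and the shared randomness are unrestricted.

The communication complexity of distillation was studied by Ambainis and Yang~\cite{AY}. For the source $\rho^{(p)}$ they proved that the error is at least $p/2$ without communication. Their bounds with communication concern an adversarial source of which only the overall fidelity is known. Distillation without communication is also considered in~\cite{DW}, and unlimited noisy pairs are studied as a resource for games and communication problems in~\cite{QY,Dong,KL}.

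Existing tools leave a wide gap for $C(p,\epsilon)$. Sending the syndrome of a good stabilizer code~\cite{BDSW} gives error $p^{\Theta(c)}$ for small $p$, that is, $C(p,\epsilon)=O(1+\log(1/\epsilon)/\log(1/p))$. Quantum reverse hypercontractivity~\cite{BDR} gives a lower bound of order $p\log(1/\epsilon)$. We are not aware of better bounds in the literature. In this paper we show that neither has the right dependence on $p$.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/2$.
\begin{enumerate}
\item[{\rm(a)}] For $0<p\le1/2$,
$$C(p,\epsilon)\ge\frac1{256}\sqrt{\frac p{\ln(1/p)}}\,\log_2\frac1\epsilon-2.$$
\item[{\rm(b)}] For $0<p\le10^{-7}$,
$$C(p,\epsilon)\le10^5\sqrt p\,\ln\frac2\epsilon+\log_2\ln\frac2\epsilon+253.$$
This is achieved with one message from Alice to Bob and no shared randomness.
\end{enumerate}
\end{theorem}

So, as $\epsilon\to0$, each halving of the error costs on average $p^{1/2+o(1)}$ bits, where $o(1)$ refers to $p\to0$. For instance, error $\exp(-1/\sqrt p)$ is reached with $\frac12\log_2(1/p)+O(1)$ bits. We have not optimized the constants.

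Sections~\ref{sec:overlap} and~\ref{sec:lower} prove part (a). Reliable agreement in one basis yields an observable of low degree that reads the output in that basis. Reliable agreement in the conjugate basis forbids such an observable. The first step uses complex analysis in the manner of the heat kernel estimates of~\cite{CS}. Playing low-degree approximation against the distance of a quantum code is an idea familiar from circuit lower bounds~\cite{EH}.

Section~\ref{sec:codes} proves part (b). We place a code in a sector of atypically large total spin, and let each party search exponentially many blocks for the one that lies in or near this code. The amplitudes are those of permutation-invariant and binomial codes~\cite{Ouyang,Michael}; see~\cite{Gross,Jain} for codes in a single large spin. Agreeing on a rare event with little communication is a technique from common randomness generation~\cite{BM,GR}. What makes the combination work is that the Hamming neighborhoods of our code grow by only a constant factor over a range of radii proportional to its distance.

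\section{Overlaps under depolarizing noise}\label{sec:overlap}

We begin with notation. In this section and the next, $\mathcal H=(\mathbb C^D)^{\otimes n}$ for arbitrary $D$ and $n$. We put $\tau=D^{-n}\tr$ and $\|X\|_r=\tau(|X|^r)^{1/r}$. The same normalization is used for the Hilbert--Schmidt norm and inner product of operators between other spaces. The operator norm is $\|X\|_\infty$.

For $S\subseteq\{1,\dots,n\}$, let $R_S$ be the channel that replaces the systems in $S$ by maximally mixed ones. It is the orthogonal projection onto the operators that act trivially on $S$. For $t\ge0$ let $T_t=\mathbb E\,R_S$, where $S$ contains each index independently with probability $1-e^{-t}$. These maps form a semigroup of self-adjoint unital channels, and
$$T_t=\sum_{k=0}^ne^{-tk}\Delta_k .$$
Here $\Delta_k$ is the orthogonal projection onto the span of tensor products with $k$ traceless factors and $n-k$ identity factors. Let $\psi_D$ be the maximally entangled state of dimension $D$. For $\rho=e^{-t}\psi_D+(1-e^{-t})I/D^2$ we have
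\begin{equation}\label{eq:born}
\tr\big(\rho^{\otimes n}\,A\otimes B^{\mathsf T}\big)=\tau(A\,T_tB).
\end{equation}

The following two lemmas say that a small overlap at one noise level forces small overlaps at other noise levels. Neither depends on $n$.

\begin{lemma}\label{lem:fid}
If $0\le A,B\le I$ and $\Lambda$ is a channel on $\mathcal H$, then $\tau(AB)^2\le\tau\big(\Lambda(A)\Lambda(B)\big)$.
\end{lemma}

\begin{pf}
Since $\|A^{1/2}B^{1/2}\|_\infty\le1$, we have $\tau(AB)=\|A^{1/2}B^{1/2}\|_2^2\le\|A^{1/2}B^{1/2}\|_1$. By the monotonicity of fidelity this is at most $\|\Lambda(A)^{1/2}\Lambda(B)^{1/2}\|_1$. The normalized $1$-norm is at most the normalized $2$-norm, which here equals $\tau(\Lambda(A)\Lambda(B))^{1/2}$.
\end{pf}

\begin{lemma}\label{lem:time}
Let $0\le A,B\le I$ and $f(t)=\tau(A\,T_tB)$. Then $f(t)\le f(s)^{s/(4t)}$ whenever $0<s\le t$.
\end{lemma}

\begin{pf}
The function $f(z)=\sum_ke^{-zk}\tau(A\,\Delta_kB)$ is entire. For $\mathrm{Re}\,z\ge0$,
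$$|f(z)|\le\sum_k\|\Delta_kA\|_2\|\Delta_kB\|_2\le1 .$$
This settles $t=s$, so let $t>s$. For $0\le r\le s$, Lemma~\ref{lem:fid} applied to $A$, $T_rB$ and $\Lambda=T_{(s-r)/2}$ gives $0\le f(r)\le f(s)^{1/2}$.

The function $w\mapsto f(\sqrt{w^2+s^2})$, with the principal square root, is holomorphic and bounded by $1$ on $\mathrm{Re}\,w>0$. Its boundary values on the segment $[-is,is]$ are at most $f(s)^{1/2}$. The harmonic measure of this segment from the point $w=\sqrt{t^2-s^2}$ is $\frac2\pi\arcsin(s/t)\ge s/(2t)$. The claim follows from the two-constants theorem, i.e., from bounding the logarithm of the modulus by the Poisson integral of its boundary values.
\end{pf}

\section{A bound on local filters}\label{sec:lower}

A \emph{filter} is a completely positive map that does not increase the trace. The next theorem compares the probability that two local filters succeed with the probability that they succeed and output a wrong state. It covers more sources than we need, and its constants do not depend on the dimension.

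\begin{theorem}\label{thm:filter}
Let $0<p\le1/2$, and let $\rho_{AB}$ be a state such that $\rho_A$ is maximally mixed and $\rho_{AB}\ge p\,\rho_A\otimes\rho_B$. Let $\Phi,\Psi$ be filters from $A^n,B^n$ to one qubit each, and put $\sigma=\Phi\otimes\Psi(\rho_{AB}^{\otimes n})$. If $\tr\,\sigma-\bra\psi\sigma\ket\psi\le\epsilon$ with $0<\epsilon\le1$, then
$$\tr\,\sigma\le4\,\epsilon^{\gamma/256},\qquad\text{where }\gamma=\sqrt{p/\ln(1/p)}.$$
\end{theorem}

\begin{pf}
Let $D$ be the dimension of $A$. The state $(\rho_{AB}-p\rho_A\otimes\rho_B)/(1-p)$ has marginals $I/D$ and $\rho_B$, so it is the Choi state of a channel sending $I/D$ to $\rho_B$. Absorbing this channel into $\Psi$, we may assume that $\rho_{AB}=(1-p)\psi_D+pI/D^2$.

Define $s,q,\theta,t$ by
$$e^{-2s}=1-p,\qquad q=1-e^{-s},\qquad\theta=\sqrt{\frac s{\ln(1/q)}},\qquad 2t=\theta\ln\frac1q=\frac s\theta .$$
We have $p/2\le s\le0.35$ and $p/2\le q\le0.3$. Therefore $\gamma/2\le\theta\le1$.

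For $x\in\{0,1,+,-\}$, where $\ket\pm=(\ket0\pm\ket1)/\sqrt2$, put
$$A_x=\Phi^*(\ket x\bra x),\qquad B_x=T_s\big(\Psi^*(\ket x\bra x)^{\mathsf T}\big).$$
These operators lie between $0$ and $I$, and \eqref{eq:born} gives $\bra{xy}\sigma\ket{xy}=\tau(A_xT_sB_y)$. The vectors $\ket{01},\ket{10}$ are orthogonal to each other and to $\ket\psi$, and so are $\ket{+-},\ket{-+}$. Hence
\begin{align}
\tau(A_0T_sB_1)+\tau(A_1T_sB_0)&\le\epsilon,\label{eq:z}\\
\tau(A_+T_sB_-)+\tau(A_-T_sB_+)&\le\epsilon.\label{eq:x}
\end{align}
The maps $\Phi^*$ and $X\mapsto T_s(\Psi^*(X^{\mathsf T})^{\mathsf T})$ are completely positive. Their Stinespring representations give operators $F_x,G_x$ with
$$A_x=F_x^\dagger F_x,\qquad B_x=G_x^\dagger G_x,\qquad F_\pm=\frac{F_0\pm F_1}{\sqrt2},\qquad G_\pm=\frac{G_0\pm G_1}{\sqrt2}.$$

\emph{Step 1.} We use \eqref{eq:z} to show that $Y=A_+B_+-A_-B_-$ has almost no weight in low degrees. Fix a set $S$ and put $\delta_S=\tau(A_0R_SB_1)+\tau(A_1R_SB_0)$. Let $U$ be a unitary acting on the systems in $S$. Then $R_S(UA_xU^\dagger)=R_SA_x$. So Lemma~\ref{lem:fid} with $\Lambda=R_S$ gives, for $\{x,y\}=\{0,1\}$,
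$$\|G_yUF_x^\dagger\|_2^2=\tau(UA_xU^\dagger B_y)\le\delta_S^{1/2}.$$
Put $H_\pm(U)=G_\pm UF_\pm^\dagger$. Then $\|H_\pm(U)\|_2\le1$, and
$$\|H_+(U)-H_-(U)\|_2=\|G_0UF_1^\dagger+G_1UF_0^\dagger\|_2\le2\delta_S^{1/4}.$$
These bounds hold in particular for $U=I$. Since $\tau(UA_\pm B_\pm)=\langle H_\pm(I),H_\pm(U)\rangle$, they imply $|\tau(UY)|\le4\delta_S^{1/4}$. Maximizing over $U$ gives $\|R_{S^c}Y\|_1\le4\delta_S^{1/4}$. As $\|R_{S^c}Y\|_\infty\le2$, we get $\|R_{S^c}Y\|_2^2\le8\delta_S^{1/4}$.

Now let $S$ contain each index independently with probability $q$. Then $\mathbb E\,\delta_S\le\epsilon$ by \eqref{eq:z}, and $\mathbb E\,R_{S^c}=\sum_kq^k\Delta_k$. By Jensen's inequality,
$$\sum_kq^k\|\Delta_kY\|_2^2=\mathbb E\,\|R_{S^c}Y\|_2^2\le8\epsilon^{1/4}.$$
Since $e^{-2t}=q^\theta$ and $\|Y\|_2^2\le4$, H\"older's inequality yields
\begin{equation}\label{eq:low}
\|T_tY\|_2^2=\sum_kq^{\theta k}\|\Delta_kY\|_2^2\le(8\epsilon^{1/4})^\theta\,4^{1-\theta}\le8\epsilon^{\theta/4}.
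\end{equation}

\emph{Step 2.} We use \eqref{eq:x} to find a smoothed observable that separates $A_+$ from $B_-$. By Lemma~\ref{lem:time},
$$\tau(T_tA_+\cdot T_tB_-)=\tau(A_+T_{2t}B_-)\le\epsilon^{s/(8t)}=\epsilon^{\theta/4}.$$
Let $\Pi$ be the spectral projection of $T_tA_+$ for eigenvalues above $\epsilon^{\theta/8}$, and let $V=T_t\Pi$. Then $0\le V\le I$, and
$$\tau\big((I-V)A_+\big)=\tau\big((I-\Pi)T_tA_+\big)\le\epsilon^{\theta/8},\qquad\tau(VB_-)=\tau(\Pi\,T_tB_-)\le\epsilon^{\theta/8}.$$
The second inequality uses $\Pi\le\epsilon^{-\theta/8}T_tA_+$. For $0\le X,X'\le I$ one has $\|XX'\|_2^2\le\tau(XX')$. Thus
\begin{equation}\label{eq:sep}
\|(I-V)A_+\|_2\le\epsilon^{\theta/16},\qquad\|B_-V\|_2\le\epsilon^{\theta/16}.
\end{equation}

\emph{Step 3.} By the definitions of $Y$ and $V$,
$$\tau(A_+B_+)=\tau\big((I-V)A_+B_+\big)+\tau(\Pi\,T_tY)+\tau(A_-B_-V).$$
The Cauchy--Schwarz inequality, \eqref{eq:low} and \eqref{eq:sep} now give $\tau(A_+B_+)\le5\epsilon^{\theta/16}$. Apply Lemma~\ref{lem:time} to $A_+$ and $\Psi^*(\ket+\bra+)^{\mathsf T}$ at the times $s$ and $2s$. We obtain
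$$\bra{++}\sigma\ket{++}\le\tau(A_+B_+)^{1/8}\le5^{1/8}\epsilon^{\theta/128}.$$
Exchanging $+$ and $-$ gives the same bound for $\bra{--}\sigma\ket{--}$. Adding \eqref{eq:x}, we conclude that $\tr\,\sigma\le2\cdot5^{1/8}\epsilon^{\theta/128}+\epsilon\le4\epsilon^{\gamma/256}$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}(a)]
Take a $c$-bit protocol, and fix a value of the shared randomness for which the error is at most $\epsilon$. The protocol is then a sum of maps $\Phi\otimes\Psi$, with one pair of filters for each of the at most $2^c$ transcripts. Every term satisfies the hypothesis of Theorem~\ref{thm:filter}, and some term has probability at least $2^{-c}$. Therefore $2^{-c}\le4\epsilon^{\gamma/256}$.
\end{pf}

\section{Codes of constant density}\label{sec:codes}

Let $\mathcal N$ be the qubit channel $X\mapsto(1-p)X+p\,\tr(X)I/2$. It applies a uniformly random non-identity Pauli operator with probability $3p/4$.

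By a \emph{code} on $n$ qubits we mean a subsystem code~\cite{KLV,KLP} for one qubit, that is, a subspace $\mathcal C\subseteq(\mathbb C^2)^{\otimes n}$ with a factorization $\mathcal C\cong\mathbb C^2\otimes\mathcal G$. A qubit is encoded by placing it in the first factor and the maximally mixed state in $\mathcal G$. The \emph{density} of a subspace of $(\mathbb C^2)^{\otimes n}$ is its dimension divided by $2^n$. A code has \emph{failure probability at most $\delta$} if there is a decoding channel such that encoding, applying $\mathcal N^{\otimes n}$ and decoding gives $(1-\delta)\,\mathrm{id}+\delta\Lambda$ for some channel $\Lambda$.

We will see that a code of density $2^{-b}$ gives a protocol with about $b$ bits of communication. Our aim is therefore a code of constant density with very small failure probability.

For even $n$, let $J_z,J_\pm$ be the collective spin operators. Schur--Weyl duality gives
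$$(\mathbb C^2)^{\otimes n}=\bigoplus_{j=0}^{n/2}\mathcal V_j\otimes\mathcal M_j,\qquad m_j:=\dim\mathcal M_j=\frac{2j+1}{n/2+j+1}\binom n{n/2+j}.$$
Here $\mathcal V_j$ is the spin-$j$ representation of $SU(2)$, with $J_z$-eigenbasis $\ket{j,M}$, $|M|\le j$. The spaces $\mathcal M_j$ are inequivalent irreducible representations of the group of permutations of the qubits. Let $\mathcal E_r$ be the span of the Pauli operators of weight at most $r$. We first collect some standard facts about angular momentum.

\begin{lemma}\label{lem:spin}
The following hold.
\begin{enumerate}
\item[{\rm(a)}] An operator in $\mathcal E_r$ changes each of $j$ and $M$ by at most $r$.
\item[{\rm(b)}] For $E\in\mathcal E_r$ and $a,b\in\mathcal M_j$, the matrix element $\bra{j,M;a}E\ket{j,M;b}$ is a polynomial in $M$ of degree at most $r$.
\item[{\rm(c)}] Let $j<n/2$, and let $Z_1$ be the Pauli $Z$ on the first qubit. The block of $Z_1$ from $\mathcal V_j\otimes\mathcal M_j$ to $\mathcal V_{j+1}\otimes\mathcal M_{j+1}$ has the form $h\otimes\Gamma$, with $h$ injective and $\Gamma\ne0$.
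\end{enumerate}
\end{lemma}

\begin{pf}
(a) Under conjugation by collective rotations, $\mathcal E_r$ is a direct sum of tensor products of at most $r$ spin-one representations. So it contains only spins at most $r$, and the claim follows from the Clebsch--Gordan rules.

(b) The map $E\mapsto(I\otimes\bra a)E(I\otimes\ket b)$ into the operators on $\mathcal V_j$ commutes with rotations. Its image on $\mathcal E_r$ therefore lies in the components of spin $\ell\le r$. The operators on $\mathcal V_j$ contain each spin $\ell\le2j$ exactly once. That component is generated from $J_+^\ell$ by commutators with $J_-$, so it consists of polynomials of degree at most $\ell$ in $J_z,J_\pm$. Since $J_\pm J_\mp=j(j+1)-J_z^2\pm J_z$, the diagonal part of such a polynomial is a polynomial in $J_z$ of degree at most $\ell$.

(c) The Pauli operators on the first qubit form a vector operator. The Wigner--Eckart theorem gives the stated form with $h\ket{j,M}=\sqrt{(j+1)^2-M^2}\,\ket{j+1,M}$. It also shows that if $\Gamma=0$, then the same block of the raising operator on the first qubit vanishes. To rule this out, take a product of $n/2-j$ singlets and $2j$ up spins, with the first qubit in a singlet. This vector has spin $j$. Raising the first qubit turns its singlet into two up spins, and produces a nonzero vector of spin $j+1$.
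\end{pf}

The next lemma is the core of the construction.

\begin{lemma}\label{lem:nested}
Let $d\ge1$ be an integer and $n=2(9d)^3$. There are subspaces $\mathcal C_{3d}\subseteq\mathcal C_{4d}\subseteq\mathcal C_{5d}$ of $(\mathbb C^2)^{\otimes n}$ with the following properties.
\begin{enumerate}
\item[{\rm(a)}] $\mathcal E_d\,\mathcal C_{3d}\subseteq\mathcal C_{4d}$ and $\mathcal E_d\,\mathcal C_{4d}\subseteq\mathcal C_{5d}$.
\item[{\rm(b)}] There are factorizations $\mathcal C_{3d}\cong\mathbb C^2\otimes\mathcal G$ and $\mathcal C_{4d}\cong\mathbb C^2\otimes\mathcal G'$ in which every $E\in\mathcal E_d$, as a map from $\mathcal C_{3d}$ to $\mathcal C_{4d}$, has the form $I\otimes E'$.
\item[{\rm(c)}] $0<\dim\mathcal C_{5d}\le2^{18}\dim\mathcal C_{3d}$.
\end{enumerate}
\end{lemma}

\begin{pf}
Put $g=9d$ and $j_0=g^2$, so that $n=2g^3$. For $x\in\{0,1\}$ define the unit vector
$$\ket{\bar x}=2^{-(g-1)/2}\sum_{\substack{0\le k\le g\\ k\equiv x\ (\mathrm{mod}\ 2)}}\binom gk^{1/2}\ket{j_0,\,gk-j_0}\ \in\mathcal V_{j_0}.$$
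Let $W$ be the isometry $\ket x\otimes a\mapsto\ket{\bar x}\otimes a$ on $\mathbb C^2\otimes\mathcal M_{j_0}$, and let $\mathcal C_0$ be its range. Define $\mathcal C_r$ as the span of $\mathcal E_r\,\mathcal C_0$. Part (a) is then immediate.

(b) Let $E\in\mathcal E_{g-1}$. By Lemma~\ref{lem:spin}(a), $E$ has no matrix elements between different values of $k$. Also $\sum_k(-1)^k\binom gkP(k)=0$ for every polynomial $P$ of degree less than $g$. By Lemma~\ref{lem:spin}(b), the blocks of $W^\dagger EW$ for $x=0$ and $x=1$ are therefore equal. Thus $W^\dagger EW$ has the form $I\otimes K_E$.

For a $2\times2$ matrix $X$, define an operator $\pi(X)$ on $\mathcal C_{4d}$ by
$$\pi(X)\,EWv=EW(X\otimes I)v,\qquad E\in\mathcal E_{4d},\quad v\in\mathbb C^2\otimes\mathcal M_{j_0}.$$
If $E_1,E_2\in\mathcal E_{4d}$, then $E_1^\dagger E_2\in\mathcal E_{g-1}$, and so
$$\langle E_1Wv_1,\,E_2W(X\otimes I)v_2\rangle=\langle E_1W(X^\dagger\otimes I)v_1,\,E_2Wv_2\rangle .$$
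This identity shows that $\pi(X)$ is well defined and that $\pi(X)^\dagger=\pi(X^\dagger)$. Hence $\pi$ is a unital $*$-representation of the $2\times2$ matrices. It leaves $\mathcal C_{3d}$ invariant, which gives the two factorizations. By its definition, $\pi(X)Ew=E\pi(X)w$ for $w\in\mathcal C_{3d}$ and $E\in\mathcal E_d$. This proves (b).

(c) Each $\mathcal C_r$ is invariant under permutations of the qubits. So $\mathcal C_r=\bigoplus_j\mathcal U_{r,j}\otimes\mathcal M_j$ for some subspaces $\mathcal U_{r,j}\subseteq\mathcal V_j$.

The space $\mathcal U_{2d,j_0}$ contains the $d^2$ vectors $J_+^{\,i}J_z^{\,l}\ket{\bar0}$ with $0\le i,l<d$. We claim that they are independent. Different values of $i$ give different residues of $M$ modulo $g$. The operator $J_+^{\,i}$ is injective on the span of the vectors with $M\le0$. Finally, the vectors $J_z^{\,l}\ket{\bar0}$ are independent by a Vandermonde determinant, because $\ket{\bar0}$ has more than $d$ nonzero coordinates.

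Next let $u\in\mathcal U_{r,j}$ with $j<n/2$. In the notation of Lemma~\ref{lem:spin}(c), choose $a$ with $\Gamma a\ne0$. The vector $Z_1(u\otimes a)$ lies in $\mathcal C_{r+1}$, and so does its spin-$(j+1)$ component $hu\otimes\Gamma a$. Therefore $\dim\mathcal U_{r+1,j+1}\ge\dim\mathcal U_{r,j}$. Together with Lemma~\ref{lem:spin}(a), this gives
\begin{equation}\label{eq:dims}
\dim\mathcal C_{3d}\ge d^2\sum_{j=j_0}^{j_0+d}m_j,\qquad\dim\mathcal C_{5d}\le\sum_{|j-j_0|\le5d}(2j+1)\,m_j .
\end{equation}
For $|j-j_0|\le5d$ we have $2j+2\le3g^2$, and
$$\frac{m_{j+1}}{m_j}=\frac{2j+3}{2j+1}\Big(1-\frac{2j+2}{g^3+j+2}\Big)\in\Big[1-\frac3g,\ 1+\frac1g\Big]\subseteq\big[e^{-4/g},\,e^{4/g}\big].$$
So any two of the numbers $m_j$ in \eqref{eq:dims} differ by a factor at most $e^{40/9}<86$. The ratio of the two dimensions is at most $86\cdot11d\cdot3g^2/d^3<2^{18}$.
\end{pf}

The typical total spin of $n$ qubits is of order $\sqrt n$, while $j_0$ is of order $n^{2/3}$. So $\mathcal C_{3d}$ has very small density. We now show that this does not matter, and that only the ratio in part (c) has to be paid for.

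\begin{theorem}\label{thm:code}
Let $p>0$ be such that $d=\lfloor1/(200\sqrt p)\rfloor\ge1$. Then there is a code with density at least $2^{-20}$ and failure probability at most $e^{-d}$.
\end{theorem}

\begin{pf}
Take the subspaces of Lemma~\ref{lem:nested} on a block of $n=1458\,d^3$ qubits. Let $\eta$ be the probability that the Pauli error on a block has weight greater than $d$. Then
$$\eta\le\binom nd p^d\le(1458\,e\,d^2p)^d\le10^{-d}.$$
Let $\alpha$ and $\beta$ be the densities of $\mathcal C_{3d}$ and $\mathcal C_{5d}$. Put $L=\lceil1/(2\beta)\rceil$, so that $(L-1)\beta<1/2\le L\beta$. On $L$ blocks define
$$\mathcal C=\bigoplus_{i=1}^L\big(\mathcal C_{5d}^\perp\big)^{\otimes(i-1)}\otimes\mathcal C_{3d}\otimes\big(\mathcal C_{5d}^\perp\big)^{\otimes(L-i)}.$$
The summands are orthogonal. In the $i$-th summand, the logical qubit is that of $\mathcal C_{3d}$ in block $i$. The density of $\mathcal C$ is
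$$L\alpha(1-\beta)^{L-1}\ge\frac\alpha{4\beta}\ge2^{-20}.$$
Encoding amounts to choosing $i$ uniformly, encoding the qubit in block $i$, and making every other block maximally mixed on $\mathcal C_{5d}^\perp$.

Write $P_r$ for the projection onto $\mathcal C_r$. The decoder measures $\{P_{4d},I-P_{4d}\}$ on every block. If exactly one block is found in $\mathcal C_{4d}$, it outputs the logical qubit of that block. Otherwise it outputs a fixed state.

Condition on $i$. If the error on block $i$ has weight at most $d$, then by Lemma~\ref{lem:nested} this block is found in $\mathcal C_{4d}$ with its logical qubit intact. Now consider any other block; if there is one, then $\beta<1/2$. A Pauli error $E$ causes it to be found in $\mathcal C_{4d}$ with probability
$$\frac{\tr\big(P_{4d}\,E(I-P_{5d})E^\dagger\big)}{\tr(I-P_{5d})}.$$
This is zero if $E$ has weight at most $d$, since then $E^\dagger\mathcal C_{4d}\subseteq\mathcal C_{5d}$. For every $E$ it is at most $\beta/(1-\beta)\le2\beta$. So the probability that some block other than $i$ is found in $\mathcal C_{4d}$ is at most $(L-1)\cdot2\beta\eta\le\eta$.

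Neither of the two bad events depends on the encoded qubit, and outside them the qubit is recovered exactly. The failure probability is thus at most $2\eta\le e^{-d}$.
\end{pf}

\begin{corollary}\label{cor:concat}
Let $0<p\le10^{-7}$. For every integer $r\ge1$ there is a code with density at least $2^{-252r}$ and failure probability at most $\exp\big(-r/(300\sqrt p)\big)$.
\end{corollary}

\begin{pf}
The quantum Gilbert--Varshamov bound~\cite{CRSS} provides a stabilizer code of length $m$, with one logical qubit and distance at least $w$, whenever $\sum_{i<w}3^i\binom mi\le2^{m-1}$. For $m=12r$ and $w=2r-1$, the sum is at most $2^{m(h_2(1/6)+(\log_23)/6)}\le2^{0.915m}\le2^{m-1}$, where $h_2$ is the binary entropy. So there is a code of length $12r$ that corrects arbitrary errors on $r-1$ qubits.

Encode each of its qubits with the code of Theorem~\ref{thm:code}. The density is at least $2^{1-m}2^{-20m}\ge2^{-252r}$. The inner codes fail independently, and decoding succeeds unless at least $r$ of them fail. This has probability at most
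$$\binom{12r}re^{-dr}\le e^{-(d-3.5)r}.$$
For $p\le10^{-7}$ we have $d-3.5\ge1/(300\sqrt p)$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}(b)]
Take the code of Corollary~\ref{cor:concat} with $r=\lceil300\sqrt p\,\ln(2/\epsilon)\rceil$. Its failure probability is at most $\epsilon/2$. Let $N$ be its length, $\nu$ its density, and $W:\mathbb C^2\otimes\mathcal G\to(\mathbb C^2)^{\otimes N}$ its isometry.

A batch of $N$ copies of $\rho^{(p)}$ is a maximally entangled state with $\mathcal N^{\otimes N}$ applied to Bob's half. Alice applies to her half a measurement whose successful outcome has Kraus operator $W^{\mathsf T}$, and then discards $\mathcal G$. She succeeds with probability $\nu$. In that case the shared state is a Bell pair whose second half has been encoded and sent through $\mathcal N^{\otimes N}$. So Bob's decoder leaves a state with error at most $\epsilon/2$.

Alice tries this on $\lceil\nu^{-1}\ln(2/\epsilon)\rceil$ batches. She sends the index of the first success, or an arbitrary index if there is none, and Bob decodes that batch. All attempts fail with probability at most $\epsilon/2$, so the total error is at most $\epsilon$. The message has at most $252r+\log_2\ln(2/\epsilon)+1$ bits, which is within the stated bound.
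\end{pf}

The two bounds also apply to error correction with mixed ancillas, a setting considered for small codes in~\cite{CML}. Suppose that a qubit is encoded by a unitary acting on it, on $c$ ancillas in the state $\ket0$, and on any number of maximally mixed qubits. Every qubit then passes through $\mathcal N$, and an arbitrary decoding channel is applied. Encoding and decoding are noiseless. Let $\epsilon^*(p,c)$ be the infimum of one minus the entanglement fidelity over all such schemes.

\begin{corollary}\label{cor:clean}
For $0<p\le10^{-7}$ and $c\ge252$,
$$2^{-256(c+2)\sqrt{\ln(1/p)/p}}\ \le\ \epsilon^*(p,c)\ \le\ \exp\Big(-\frac{\lfloor c/252\rfloor}{300\sqrt p}\Big).$$
\end{corollary}

\begin{pf}
Such an encoding is the same thing as a code of density $2^{-c}$. As in the preceding proof, it gives a pair of filters that succeed with probability $2^{-c}$, and whose error given success is that of the scheme. The lower bound follows from Theorem~\ref{thm:filter}.

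For the upper bound take the code of Corollary~\ref{cor:concat} with $r=\lfloor c/252\rfloor$. Its length $N$ exceeds $c$, and $\dim\mathcal G\ge2^{N-1-c}$. Replace $\mathcal G$ by a uniformly random subspace of dimension $2^{N-1-c}$ and keep the decoder. The density becomes $2^{-c}$ and the average entanglement fidelity is unchanged. So some subspace meets the bound.
\end{pf}

\section{Concluding remarks}

We showed that, for weak depolarizing noise and vanishing target error, distilling one Bell pair from unlimited copies costs $p^{1/2+o(1)}\log(1/\epsilon)$ bits. In this regime interaction and shared randomness save at most a factor $O(\sqrt{\log(1/p)})$ over a single message.

The square root comes from having to protect two conjugate bases. Suppose instead that the only errors are phase flips, each with small probability $p$. Take $n$ odd and close to $d^2$, and label the Hadamard basis by strings $x\in\{\pm1\}^n$. The strings with $|\sum_ix_i|>2d$ span a code of constant density, in which the logical qubit is the majority of $x$ and $\mathcal G$ records the pair $\{x,-x\}$. It corrects $d$ phase flips, and $d$ may be taken of order $1/p$. The arguments of Section~\ref{sec:codes} then give a protocol with $O(p\log(1/\epsilon)+\log\log(1/\epsilon))$ bits. So some noise assumption beyond the value of the fidelity is needed in Theorem~\ref{thm:filter}.

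We have not closed the gap of $\sqrt{\log(1/p)}$ between the two bounds. It enters through the interpolation in \eqref{eq:low}. We also do not know whether a term like $\log\log(1/\epsilon)$ is needed when $\epsilon$ is only moderately small. Finally, our protocol uses a number of copies exponential in $1/\sqrt p$, and it would be interesting to know whether polynomially many can give the same saving.

\end{document}
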